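# Local Total Recall in Distributive Associative Memories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory with a location at every binary address has total recall when its write rule inverts its read rule. I ask whether two such rules, assumed translation invariant, can both be local. With real counters, a read rule of Hamming radius $r\ge1$ that spreads information along $k$ address bits forces a write radius of at least $k/(r4^r)$, whatever its weights. For fixed $r$ this is optimal up to a constant factor. Wrap-around counters of $b$ bits escape the bound. If $b\ge2$ is a power of two and the activation ball has odd volume, Kanerva's rule has an inverse of radius exactly $r+b\,2^{\lfloor\log_2r\rfloor}$, provided the dimension is at least that large.

## 1.0 Introduction

Danforth (1991) computed the write rule that gives exact recall in a dense Kanerva (1988) memory. He observed that reading involves only a neighborhood of the address, while writing involves the whole space. This report examines whether that imbalance is necessary.

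Is it a defect of the hard threshold? Could other weights, perhaps signed and different in every direction, give a *local* read rule with a *local* inverse? Does the answer depend on the arithmetic of the counters?

Throughout, every location is present, recall is exact, and rules are the same at every address. For real counters the imbalance is then unavoidable. The underlying fact concerns polynomials on the Boolean cube:

*If a nowhere-zero polynomial of degree $r\ge1$ involves $k$ variables, its reciprocal has degree at least $k/(r4^r)$.*

Sharper bounds were known in three special cases.

- For linear polynomials the degree is at least $k/2$ (Impagliazzo, Pudlák and Sgall, 1999).
- For symmetric polynomials, which correspond to radial rules, it is at least $k-r+1$ (Hakoniemi, Limaye and Tzameret, 2024, extending Forbes et al., 2021).
- A polynomial equal to its own reciprocal is a Boolean function. Then $k\le r2^{r-1}$ (Nisan and Szegedy, 1994), and in fact $k=O(2^r)$ (Chiarelli, Hatami and Saks, 2020).

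I know of no earlier linear lower bound that covers all quadratic polynomials. The bound proved here covers every fixed degree, with no condition on symmetry, on the size of the coefficients, or on the number of values taken.

For counters that wrap around modulo $2^b$ the answer is reversed. The reason joins two separate parts of Danforth's report: his formal series for error correction and his parity test for invertibility. For Kanerva's rule with $r\ge1$, the series diverges over the reals. Modulo $2^b$ it terminates exactly when the parity test is passed.

### 1.1 An example of local recall

Take four address bits, and read by summing the five locations within distance one. Suppose a datum is written with weight $\beta_d$ at distance $d$. Total recall requires

$$\beta_0+4\beta_1=1,\qquad d\beta_{d-1}+\beta_d+(4-d)\beta_{d+1}=0\quad(1\le d\le4).$$

The solution and two of its reductions are shown below.

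| distance $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| real counters | 1/5 | 1/5 | −2/15 | −2/15 | 8/15 |
| modulo 4 | 1 | 1 | 2 | 2 | 0 |
| modulo 2 | 1 | 1 | 0 | 0 | 0 |

The real rule puts its largest weight on the farthest location. However, the denominators are odd and the numerators gather factors of two. A short counter therefore never sees the outer layers.

## 2.0 Overview

Section 3.0 expresses rules as polynomials.

Section 4.0 contains the main argument. It limits the ways in which the outermost shell of a product of two rules can cancel.

Section 5.0 deduces the bound for real counters and gives an example that matches it for fixed $r$, up to a constant factor. A consequence for algebraic proofs follows.

Section 6.0 treats wrap-around counters, and section 7.0 collects the results.

## 3.0 Notation

### 3.1 Uniform rules

Inputs $x$ and locations $\dot x$ range over $\{0,1\}^n$. Data $y$ are stored as $By$ and recalled as $ABy$. *Total recall* means $AB=I$.

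A rule is *uniform* if $A_{x,\dot x}=a(S)$ depends only on the set $S$ of bits in which $x$ and $\dot x$ differ. Radial rules are uniform, and so is the inverse of any uniform rule.

The *radius* of the rule is the largest $|S|$ with $a(S)\ne0$. The rule *uses* bit $i$ if $a(S)\ne0$ for some $S$ containing $i$. An unused bit divides the memory into two halves that share no information.

Let $\xi_i$ be the operator that flips bit $i$. A set used as a subscript denotes a product, so that $\xi_S=\prod_{i\in S}\xi_i$. Then

$$A=\sum_S a(S)\,\xi_S,\qquad \xi_i^2=1. \tag{EQ 1}$$

A uniform rule is thus a multilinear polynomial, and its radius is its degree. Its eigenvalues are the values of this polynomial on $\{\pm1\}^n$. Over $\mathbb R$ or $\mathbb C$, total recall says that $A$ and $B$ are reciprocal functions on that cube.

### 3.2 Outer forms

Let

$$R=\mathbb C[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2).$$

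A *form* is a homogeneous element of $R$. Its *monomials* are those with nonzero coefficient. For a form $u$ of positive degree, $\nu(u)$ denotes the largest number of its monomials that are pairwise disjoint.

The *outer form* of a rule $A$ of radius $r$ is

$$\operatorname{top}A=\sum_{|S|=r}a(S)\,z_S.$$

Suppose $B$ has radius $s$. A term $\xi_S\xi_T$ of $AB$ reaches distance $r+s$ only if $|S|=r$, $|T|=s$, and the two sets are disjoint. The weights of $AB$ at that distance are therefore the coefficients of $(\operatorname{top}A)(\operatorname{top}B)$. In particular, for $r\ge1$,

$$AB=I\quad\Longrightarrow\quad(\operatorname{top}A)(\operatorname{top}B)=0. \tag{EQ 2}$$

## 4.0 Cancellation on the outermost shell

The task is to bound $\nu(u)$ when $u$ is annihilated by a form of small degree.

Annihilators of *linear* forms in $R$ are well studied. Keevash (2026), building on work of Yu, gives a sharp theorem for families of linear forms in positive characteristic. The device of taking a maximal nonzero product, used in section 4.2, also appears there.

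The parameter $\nu$ is familiar from the polynomial Littlewood–Offord problem (see Grebennikov, 2026). That theory estimates how often a polynomial vanishes, whereas an invertible rule never vanishes.

### 4.1 Isolating part of an annihilator

Let $\theta_i$ be the linear map on $R$ that keeps the monomials containing $z_i$ and deletes the others. A check on monomials shows that it is a derivation:

$$\theta_i(uv)=(\theta_iu)\,v+u\,\theta_iv.$$

Suppose $u^jv=0$ with $j\ge1$. Applying $\theta_i$ and multiplying by $u$ gives

$$0=j(\theta_iu)\,u^jv+u^{j+1}\theta_iv=u^{j+1}\theta_iv.$$

The product $\theta_T$ keeps exactly the monomials divisible by $z_T$. Repeating the step for each $i\in T$ yields

$$uv=0\quad\Longrightarrow\quad u^{|T|+1}\,\theta_Tv=0. \tag{EQ 3}$$

This is a differential version of the classical Dedekind–Mertens argument.

### 4.2 Partite forms

Suppose the variables are divided into disjoint classes $X_1,\dots,X_\ell$. Call a form *partite* if each of its monomials has exactly one variable from each class. Call an element *$K$-bounded* if each of its monomials has at most $K$ variables from each class.

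I claim that if $p$ is partite and $pv=0$ for some nonzero $K$-bounded $v$, then

$$\nu(p)\le(2^{\ell+1}-2)K. \tag{EQ 4}$$

The proof is by induction on $\ell$. Write

$$p=\sum_{i\in X_1}z_iq_i,\qquad v=\sum_{T\subseteq X_1}z_T\,v(T),$$

where $q_i$ and $v(T)$ contain no variable of $X_1$. Choose $T$ maximal under inclusion with $v(T)\ne0$. Then $|T|\le K$ and $\theta_Tv=z_Tv(T)$, so (EQ 3) gives

$$p^{K+1}z_T\,v(T)=0. \tag{EQ 5}$$

Let $U\subseteq X_1\setminus T$ have $K+1$ elements. The coefficient of $z_{T\cup U}$ in (EQ 5) is $(K+1)!\,q_Uv(T)$. Since the characteristic is zero, $q_Uv(T)=0$.

Now choose $U\subseteq X_1\setminus T$ maximal under inclusion such that

$$v'=q_U\,v(T)\ne0.$$

Such a set exists because the empty set qualifies, and the preceding paragraph shows that $|U|\le K$. Each $q_i$ is partite in the remaining classes, so $v'$ is $2K$-bounded. By maximality,

$$q_iv'=0\qquad\text{for all }i\in X_1\setminus(T\cup U). \tag{EQ 6}$$

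If $\ell=1$, the $q_i$ are scalars. They vanish outside $T\cup U$ by (EQ 6), so $\nu(p)\le2K$ as claimed.

If $\ell>1$, form

$$p'=\sum_{i\in X_1\setminus(T\cup U)}t_iq_i,$$

choosing the scalars $t_i$ so that no monomial of these $q_i$ cancels. This requires avoiding only finitely many hyperplanes. The form $p'$ is partite in $\ell-1$ classes, and $p'v'=0$.

Among $\nu(p)$ disjoint monomials of $p$, at most $2K$ meet $T\cup U$. Deleting the $X_1$ variable from each of the others leaves disjoint monomials of $p'$. By induction,

$$\nu(p)\le2K+\nu(p')\le2K+(2^\ell-2)\,2K,$$

which is (EQ 4).

A small saving is available if one assumes $p^{K+1}=0$ instead. Then (EQ 5) holds with $T$ empty and $v(T)=1$. The first step loses at most $K$ monomials and produces a $K$-bounded $v'$. Applying (EQ 4) to the remaining classes, if there are any, gives

$$p^{K+1}=0\quad\Longrightarrow\quad\nu(p)\le K+(2^\ell-2)K=(2^\ell-1)K. \tag{EQ 7}$$

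### 4.3 General forms

Let $u$ be a form of degree $r\ge1$, and suppose $uv=0$ for a nonzero form $v$ of degree $s$. Choose a monomial $z_W$ of $v$. Since $v$ is homogeneous, $\theta_Wv$ is a nonzero multiple of $z_W$. By (EQ 3),

$$u^{s+1}z_W=0.$$

Thus every monomial of $u^{s+1}$ meets $W$.

Take $\nu(u)$ disjoint monomials of $u$ and discard those that meet $W$. At least $\nu(u)-s$ survive. Set to zero every variable outside the survivors, including all of $W$. This ring homomorphism sends $u$ to a form $u_0$ that contains the survivors and satisfies $u_0^{s+1}=0$.

Divide the remaining variables into classes $X_1,\dots,X_r$ by placing one variable of each survivor in each class. For $\epsilon=(\epsilon_2,\dots,\epsilon_r)\in\{\pm1\}^{r-1}$, obtain $u_\epsilon$ from $u_0$ by multiplying the variables of $X_j$ by $\epsilon_j$. These substitutions are automorphisms, so $u_\epsilon^{s+1}=0$.

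Consider the usual polarization sum

$$p=2^{1-r}\sum_\epsilon\epsilon_2\cdots\epsilon_r\,u_\epsilon. \tag{EQ 8}$$

It retains exactly the monomials of $u_0$ that have odd degree in each of $X_2,\dots,X_r$. Their total degree is $r$, so they have degree one in every class. Hence $p$ is partite, and it contains all the survivors.

Put $K=2^{r-1}s$. In any product of $K+1$ of the forms $u_\epsilon$, some form occurs at least $s+1$ times. Therefore $p^{K+1}=0$, and (EQ 7) gives

$$\nu(u)\le s+(2^r-1)2^{r-1}s\le\tfrac12\,4^rs.$$

This proves the central result.

> **Theorem 1. Let $u,v\in R$ be nonzero forms of degrees $r\ge1$ and $s$. If $uv=0$, then $u$ has at most $4^rs/2$ pairwise disjoint monomials.**

## 5.0 Real counters

Theorem 1 controls only the outer shell of a rule. To reach the inner shells I use the weighting method of Chiarelli, Hatami and Saks (2020), which builds on a hitting-set argument of Nisan and Smolensky. They state it for Boolean functions, so I repeat the proof in the generality needed. Complex coefficients are allowed throughout this section.

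### 5.1 Counting the bits in use

Let $\mathcal C$ be a class of multilinear polynomials with two properties.

1. Fixing a variable to $+1$ or $-1$ keeps a polynomial in $\mathcal C$.
2. Every $f\in\mathcal C$ of degree $j\ge1$ satisfies $\nu(\operatorname{top}f)\le4^js/2$.

Give variable $i$ the weight $\omega_i(f)=2^{-d}$, where $d$ is the largest degree of a monomial of $f$ containing it. An absent variable has weight zero. If $f_+$ and $f_-$ result from fixing another variable $\xi_l$, then

$$\omega_i(f)\le\tfrac12\bigl(\omega_i(f_+)+\omega_i(f_-)\bigr). \tag{EQ 9}$$

To see this, write the coefficient of $\xi_i$ in $f$ as $g_0+\xi_lg_1$. Its coefficients in $f_\pm$ are $g_0\pm g_1$.

- If both are nonzero, neither weight is smaller than $\omega_i(f)$.
- If exactly one is zero, the original coefficient is $(1\pm\xi_l)g_0$. The surviving coefficient $2g_0$ has degree one less, so that weight doubles.
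- If both are zero, all three weights vanish.

Let $\Omega_j$ be the supremum of $\sum_i\omega_i(f)$ over members of $\mathcal C$ of degree at most $j$. Clearly $\Omega_0=0$.

For $f$ of degree $j\ge1$, let $H$ be the union of a maximal disjoint family of its degree-$j$ monomials. Then $|H|\le j4^js/2$, and every variable in $H$ has weight $2^{-j}$. Since $H$ meets every degree-$j$ monomial, each assignment to $H$ lowers the degree. Averaging over these assignments by repeated use of (EQ 9) bounds the total weight outside $H$ by $\Omega_{j-1}$. Hence

$$\Omega_j\le\Omega_{j-1}+j2^{j-1}s,\qquad\text{and so}\qquad\Omega_r\le r2^rs.$$

In a polynomial of degree at most $r$, each variable present has weight at least $2^{-r}$. The number $k$ of variables in such a member of $\mathcal C$ therefore satisfies

$$k\le r4^rs. \tag{EQ 10}$$

### 5.2 Radius of the inverse

Take $\mathcal C$ to be the nowhere-zero polynomials whose reciprocals have degree at most $s$. Property 1 follows by fixing the same variable in the reciprocal. Property 2 follows from (EQ 2) and Theorem 1. Thus (EQ 10) applies to every invertible uniform rule.

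For an example in the other direction, let $s\ge r$. Reserve the variables $\xi_1,\dots,\xi_{r-1}$ as selectors. To each $\sigma\in\{\pm1\}^{r-1}$ assign its own set $Y_\sigma$ of $s-r+1$ further variables, and put

$$A=\sum_\sigma\left(\prod_{j=1}^{r-1}\frac{1+\sigma_j\xi_j}{2}\right)\left(\frac12+\sum_{i\in Y_\sigma}\xi_i\right). \tag{EQ 11}$$

This is the familiar address function with a sum at each leaf. At every point of the cube exactly one selector product equals one, and the others are zero. The last factor never vanishes.

The inverse is obtained by replacing each last factor with its reciprocal, which is a function of $s-r+1$ variables. Thus $A$ has radius $r$, its inverse has radius at most $s$, and all variables in the sets $Y_\sigma$ are used.

> **Theorem 2. Let a uniform real or complex read rule have radius $r\ge1$ and use $k$ bits. A write rule giving total recall has radius at least $k/(r4^r)$. Conversely, for every $s\ge r$, some uniform rule of radius $r$ uses at least $2^{r-1}(s-r+1)$ bits and has an inverse of radius at most $s$.**

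Both uniformity and exactness are needed.

For uniformity, let $N_{x,\dot x}=1$ when $x$ has even weight and $\dot x$ is adjacent to it, with all other entries zero. Then $N^2=0$. The rules $I+N$ and $I-N$ are inverses of radius one that involve every bit.

For exactness, note that $1-\varepsilon\sum_i\xi_i$ inverts $1+\varepsilon\sum_i\xi_i$ to any desired accuracy when $\varepsilon$ is small.

### 5.3 Algebraic refutations

The linear case was originally proved for the *polynomial calculus*, and the present argument extends to that system.

A refutation of $f=0$ is a sequence of polynomials, reduced by $\xi_i^2=1$, that ends in $1$. Each line is $f$, a linear combination of earlier lines, or a variable times an earlier line. Its degree is the largest degree of a line. Passing to $0/1$ variables is an affine substitution and changes no degrees.

Let $\mathcal C$ consist of the polynomials that have a refutation of degree at most $s$. Fixing a variable in every line proves Property 1.

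Suppose a member $f$ of degree $j\ge1$ violates Property 2. By Theorem 1,

$$\deg(fg)=j+\deg g\qquad\text{for every nonzero }g\text{ with }\deg g\le s. \tag{EQ 12}$$

I claim that every nonzero line has the form $fg$ with $\deg g\le s-j$. This holds for the line $f$ and is preserved by linear combinations. If a line $fg$ is multiplied by $\xi_i$, then $\deg(\xi_ig)\le s$, so (EQ 12) applies. The new line has degree at most $s$, which forces $\deg(\xi_ig)\le s-j$.

By (EQ 12), every nonzero line now has degree at least $j$, and the line $1$ is never reached. This contradiction proves Property 2, so (EQ 10) applies.

> **Theorem 3. Over $\mathbb C$, let $f$ be a multilinear polynomial of degree $r\ge1$ that involves $k$ variables and has no zero on the cube. Every polynomial calculus refutation of $f=0$ has degree at least $k/(r4^r)$.**

## 6.0 Wrap-around counters

Section 4.2 divided by a factorial. In a counter that works modulo $2^b$, large factorials are zero, and this is what permits local recall. Data, weights and sums are now residues modulo $2^b$.

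Diaconis and Graham (1985) studied the real inversion of sums over Hamming balls, including the role of odd volume. Invertibility of translation-invariant rules modulo an integer is classical for cellular automata (Itô, Ôsato and Nasu, 1983). So is the solution of linear systems by $p$-adic iteration (Dixon, 1982). The concern here is the number of epochs and the exact radius. The tool is the standard notion of *divided powers*.

Define

$$m=\text{the largest integer such that }2^b\nmid m!. \tag{EQ 13}$$

This integer is odd, because multiplying by an odd number adds no factor of two. If $b\ge2$ is a power of two, Legendre's formula shows that $m=b+1$ and that $m!$ has exactly $b-1$ factors of two.

Let $\mathcal O$ be the ring of rationals with odd denominator. Its elements can be reduced modulo $2^b$.

### 6.1 Termination of error correction

Let $A$ be a uniform integer rule of radius $r$, with total weight $V=\sum_Sa(S)$. If $V$ is even, setting every $\xi_i=1$ shows that no inverse exists modulo $2^b$. Assume that $V$ is odd.

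Uniform rules are symmetric matrices. Starting from an empty memory, $t$ epochs of Danforth's unit-step error correction therefore implement the write rule

$$B^{(t)}=\sum_{\tau=0}^{t-1}E^\tau A,\qquad E=1-A^2,\qquad AB^{(t)}=1-E^t. \tag{EQ 14}$$

For a Hamming ball with $r\ge1$, the operator $E$ has the real eigenvalue $1-V^2\le-3$. The real series diverges.

Put $\eta_i=\xi_i-1$, so that $\eta_i^2=-2\eta_i$. This change of variables preserves degrees, also modulo $2^b$. Among rules with coefficients in $\mathcal O$, let $J$ be the ideal generated by $2,\eta_1,\dots,\eta_n$. Then

$$F\in J\quad\Longrightarrow\quad F^t/t!\text{ has coefficients in }\mathcal O. \tag{EQ 15}$$

For a multiple of one generator, this follows from $2^{t-1}/t!\in\mathcal O$ for $t\ge1$. It passes to sums by the binomial theorem.

Write $A=V+N$, where $N$ has no constant term in the $\eta_i$. Then

$$\frac E2=\frac{1-V^2}{2}-VN-\frac{N^2}{2}.$$

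The first term is an even integer. The last has coefficients in $\mathcal O$ by (EQ 15) and has no constant term. Thus $E/2\in J$.

A second use of (EQ 15) shows that $E^t$ is divisible by $2^tt!$. This number has as many factors of two as $(2t)!$. Hence $E^t\equiv0\pmod{2^b}$ when $2t=m+1$. The radius of $B^{(t)}$ is at most $(2t-1)r$.

> **Theorem 4. A uniform integer rule of radius $r$ is invertible modulo $2^b$ if and only if its total weight is odd. In that case error correction reaches total recall within $(m+1)/2$ epochs, and the inverse has radius at most $mr$ in every dimension.**

### 6.2 Inverse of the Kanerva model

Now let $A=\sum_{|S|\le r}\xi_S$ with $1\le r<n$. Let $h$ be the largest power of two not exceeding $r$. Parities of binomial coefficients below come from Lucas's theorem: $\binom ij$ is odd exactly when every binary one of $j$ is also a binary one of $i$.

Put $e_j=\sum_{|S|=j}\eta_S$. Expanding $\xi_i=1+\eta_i$ and using Pascal's identity gives

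$$A=\sum_{j=0}^rc_je_j,\qquad c_j=\sum_{i=0}^{r-j}\binom{n-j}{i}\equiv\binom{n-1-j}{r-j}\pmod2. \tag{EQ 16}$$

Assume that the volume $c_0$ is odd, or equivalently that $\binom{n-1}{r}$ is odd. This holds for every $r<n$ when $n$ is a power of two, which is the case in Danforth's theorem. Both $r$ and $n-1$ contain the binary digit $h$. Removing it from each shows that $c_h$ is odd. Also $c_r=1$.

At a point of the cube with $w$ negative coordinates, $e_j$ has the value $(-2)^j\binom wj$. I regard $e_j$ as this polynomial in an indeterminate $w$, and let $\Gamma$ be the $\mathcal O$-span of all the $e_j$. Coefficients in this basis can be computed in any sufficiently large dimension. The resulting identities hold in every dimension $n$, with $e_j$ becoming zero for $j>n$.

Since $\eta_S\eta_T=(-2)^{|S\cap T|}\eta_{S\cup T}$, the module $\Gamma$ is a ring, and

$$e_ie_j=\binom{i+j}{i}e_{i+j}+2\,(\text{an element of }\Gamma\text{ of lower degree}). \tag{EQ 17}$$

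Put $\gamma=e_h$. By (EQ 15), $\gamma^t\in t!\,\Gamma$. For $0\le j<h$, the element $e_j\gamma^t/t!$ has degree $th+j$, and its coefficient on $e_{th+j}$ is

$$\binom{th+j}{j}\prod_{i=1}^t\binom{ih-1}{h-1},\qquad\text{an odd number.} \tag{EQ 18}$$

Let $\Gamma_0$ be the span of $e_0,\dots,e_{h-1}$, and let

$$\Gamma'=\bigoplus_{t\ge0}\Gamma_0\,\gamma^t.$$

By (EQ 18) with $t=0,1$, every element of $\Gamma$ of degree below $2h$ lies in $\Gamma_0+\Gamma_0\gamma$. It follows that $\Gamma'$ is a ring containing $A$. It also follows that a congruence modulo $2\Gamma$ between elements of degree below $2h$ holds modulo $2\Gamma'$.

Modulo $2\Gamma'$, (EQ 17) therefore gives $e_j^2\equiv0$ for $0<j<h$, and $e_{h+j}\equiv e_j\gamma$ for $0\le j<h$. Consequently

$$A\equiv P+Q\gamma,\qquad P=\sum_{j<h}c_je_j,\qquad Q=\sum_{j=0}^{r-h}c_{h+j}e_j.$$

Since $c_0$ and $c_h$ are odd, $P^2\equiv Q^2\equiv1$. Since $m$ is odd,

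$$A\,(P+Q\gamma)\,(1+\gamma^2+\gamma^4+\dots+\gamma^{m-1})\equiv1+\gamma^{m+1}\pmod{2\Gamma'}. \tag{EQ 19}$$

The ring $\Gamma'/\gamma^{m+1}\Gamma'$ is a free $\mathcal O$-module of finite rank. By (EQ 19), multiplication by $A$ on it is invertible modulo two, so its determinant is a unit of $\mathcal O$. Thus $A$ has an inverse in this ring, of the form

$$B=\sum_{t=0}^mB_t\gamma^t,\qquad B_t\in\Gamma_0,\qquad B_m\equiv Q\pmod{2\Gamma_0}. \tag{EQ 20}$$

The last congruence is read from (EQ 19). Now $\gamma^{m+1}\in(m+1)!\,\Gamma\subseteq2^b\Gamma$, so $B$ is the inverse write rule modulo $2^b$. Its degree is less than $(m+1)h$.

Suppose first that $m!$ has exactly $b-1$ factors of two. Then $2\gamma^m\in2^b\Gamma$, and

$$B_m\gamma^m\equiv Q\gamma^m\pmod{2^b\Gamma}.$$

The right side has degree $r+(m-1)h$. By (EQ 18) and $c_r=1$, its leading coefficient in the basis $e_j$ is $m!$ times an odd number, which is nonzero modulo $2^b$. The other terms of (EQ 20) have degree below $mh$ and cannot affect it. The radius is therefore exactly $r+(m-1)h$, provided $n$ is at least that large.

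For general $b$, let $b'-1$ be the number of factors of two in $m!$. Then $b'\le b$, and (EQ 13) gives the same $m$ for $b'$. Reducing the inverse modulo $2^{b'}$ cannot increase its radius, so the value just found remains a lower bound.

> **Theorem 5. Let $1\le r<n$, let $\binom{n-1}{r}$ be odd, and put $h=2^{\lfloor\log_2r\rfloor}$. If $n\ge r+(m-1)h$, the inverse of the Kanerva rule modulo $2^b$ has a radius $s$ satisfying**
>
> $$r+(m-1)h\le s<(m+1)h.$$
>
> **If in addition $b\ge2$ is a power of two, then $s=r+bh$.**

## 7.0 Summary and conclusions

### 7.1 Real counters

Let $k(r,s)$ be the largest number of bits used by a uniform memory with total recall, read radius at most $r$, and write radius at most $s$. For $1\le r\le s$,

$$2^{r-1}(s-r+1)\le k(r,s)\le r4^rs. \tag{EQ 21}$$

For fixed $r$ the growth in $s$ is linear. For $r=s$ the growth is $2^{\Theta(r)}$. I have not determined the base of the exponential, which lies between 2 and 4.

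### 7.2 Wrap-around counters

Take 256 address bits and a read ball of radius 3. With real counters, the known bound for radial rules requires a write radius of at least 254. With eight-bit wrap-around counters the write radius is exactly 19, and error correction finds the rule within five epochs. The last two figures are the same for every larger power of two as the dimension.

When $r$ is comparable to $n$, the bound on epochs still holds, but the radius bound may give no saving. No tolerance to noise in the counters is claimed.

### 7.3 Conclusions

The long reach of Danforth's inverse is not peculiar to the hard threshold or to radial symmetry. Over the reals, every invertible uniform rule of fixed radius that uses all $n$ bits has an inverse reaching a distance proportional to $n$. Over fixed-width wrap-around counters, every invertible uniform rule of fixed radius has an inverse whose radius is bounded independently of $n$.

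## 8.0 References

1. Chiarelli, J., P. Hatami and M. Saks (2020). An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica* 40. arXiv:1801.08564.
2. Danforth, D. G. (1991). Total Recall in Distributive Associative Memories. RIACS Technical Report 91.03.
3. Diaconis, P. and R. L. Graham (1985). The Radon transform on $\mathbb Z_2^k$. *Pacific Journal of Mathematics* 118:323–345.
4. Dixon, J. D. (1982). Exact solution of linear equations using $p$-adic expansions. *Numerische Mathematik* 40:137–141.
5. Forbes, M. A., A. Shpilka, I. Tzameret and A. Wigderson (2021). Proof complexity lower bounds from algebraic circuit complexity. *Theory of Computing* 17. arXiv:1606.05050.
6. Grebennikov, A. (2026). Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.
7. Hakoniemi, T., N. Limaye and I. Tzameret (2024). Functional lower bounds in algebraic proofs: symmetry, lifting, and barriers. *STOC 2024*. arXiv:2412.20114.
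8. Impagliazzo, R., P. Pudlák and J. Sgall (1999). Lower bounds for the polynomial calculus and the Gröbner basis algorithm. *Computational Complexity* 8:127–144.
9. Itô, M., N. Ôsato and M. Nasu (1983). Linear cellular automata over $\mathbb Z_m$. *Journal of Computer and System Sciences* 27:125–140.
10. Kanerva, P. (1988). *Sparse Distributed Memory.* Cambridge, MA: MIT Press.
11. Keevash, P. (2026). A proof of the Additive Basis Conjecture. arXiv:2612.28575.
12. Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4:301–313.
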